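# THE BEST BOUNDS FOR CONSECUTIVE SUB-SUMS OF DECREASING TUPLES UNDER A SUM- AND A SCHUR CONVEX CONSTRAINT CUT OUT A POLYPOSITROID

Claude

*Autonomous unpublished manuscript*

Abstract: Let $X$ be a nonempty compact set of decreasing $n$-tuples defined by their sum and by one equation $F(\mathbf x)=b$, with $F$ continuous and Schur convex. Bounds on the entries and in the majorization order may be added. It is shown that the best possible bounds for the sums $x_k+\ldots+x_l$ on $X$ satisfy the cyclic quadrangle inequalities, so that the polytope they define is a polypositroid. In the absence of added bounds, all tables of best bounds that occur are determined. The quadrangle inequalities also hold on compact sets defined by the sum and by one inequality built from convex functions of single entries and of positively weighted differences of cyclic neighbours. Applications to eigenvalues are given.

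MSC: Primary: 26D15; Secondary: 15A42, 52B40, 90C25.

Keywords: Schur convex, Majorization lattice, Quadrangle inequality, Polypositroid, Eigenvalue estimation.

## 0. Introduction

Let $n\ge3$, $a\in\mathbb R$, $H=\{\mathbf x\in\mathbb R^n:x_1+\ldots+x_n=a\}$, and let $\mathcal D$ be the set of decreasing tuples in $H$. Write $S^{kl}(\mathbf x)=x_k+\ldots+x_l$ and $S_g(\mathbf x)=\sum_i g(x_i)$. For strictly convex $g$, Kovačec, Merikoski, Pikhurko and Virtanen [KMPV] found the optimizers of every $S^{kl}$ on
$$X(m,M,a,b;n;g)=\{\mathbf x\in\mathcal D: M\ge x_1,\ x_n\ge m,\ S_g(\mathbf x)=b\}.$$
They thereby obtained a whole table of best possible bounds for sums of consecutive eigenvalues, containing those of Wolkowicz and Styan [WS].

We ask: *how are the entries of this table related, and what kind of polytope do they cut out?* A typical instance of the answer is
$$\max(x_1+x_2)+\max(x_2+x_3)\ \ge\ \max x_2+\max(x_1+x_2+x_3).\tag{1}$$
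The four maxima are generally not taken at the same point, and (1) is false for general sets. It already fails for the spectra of $4\times4$ matrices with three prescribed traces (section 6a). We prove that on a level set of one Schur convex function, (1) holds together with all its cyclic analogues, which also involve the minima. Equivalently, every edge of the polytope cut out by the table is parallel to some $\mathbf e_i-\mathbf e_j$. The polytope is thus a *polypositroid* in the sense of Lam and Postnikov [LP].

The earlier work known to us mostly treats one bound at a time. Besides [WS] and [KMPV], there are [MW] for additional bounds on eigenvalues, [GJSW] for the largest entry under a majorization constraint, and [GR] for linear forms in the ordered entries given a central moment. The closest precursor is the proof of [KMPV, corollary 10], which shows that $l\mapsto\max S^{1l}$ is concave. On the combinatorial side, [LP, theorem 4.8] says that the table of a generalized permutohedron defines a polypositroid. That result rests on submodularity of the maxima of *all* sub-sums, which fails for our sets (section 6c).

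Section 1 encodes a table by $n$ points, its corners. Section 2 contains the main result, theorem 5. It allows any continuous Schur convex function, separate bounds for each entry, and majorization bounds on both sides, and it identifies the corners as infima in the majorization lattice. Section 3 gives converses for spaces without such bounds. Section 4 drops the symmetry of the constraint, a step raised in [KMPV, 5b], and proves the quadrangle inequalities for a class of convex inequality constraints by total positivity. Section 5 applies the results to eigenvalues. In particular it gives the full table for Hermitian matrices with known diagonal, a problem of the type left open in [KMPV, 5e]. Section 6 shows the limits of the theorems.

## 1. Notation, Corners and the Quadrangle Inequalities

a. The words 'decreasing' and 'increasing' are meant weakly. We use the following notation.

| | |
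|---|---|
| $\mathbf 1_r$; $\mathbf e_i$; $t_+$ | the $r$-tuple of ones; a unit vector; $\max(t,0)$. |
| $\hat x$ | the function $i\mapsto x_1+\ldots+x_i$ on $\{0,\ldots,n\}$. It is concave iff $\mathbf x$ is decreasing. |
| $\mathbf x\preceq\mathbf y$ | majorization on $\mathcal D$, that is, $\hat x\le\hat y$. Infima are given by pointwise minima of the functions $\hat x$; see [Ba]. |
| Schur convex | increasing with respect to $\preceq$. |
| arc | a possibly empty set of cyclically consecutive indices in $\{1,\ldots,n\}$. |
| $\triangleright,\triangleleft$ | delimiters of the proof of a claim. |

b. Let $X\subseteq H$ be nonempty and compact, and put $f(I)=\max_{\mathbf x\in X}\sum_{i\in I}x_i$. The *table* of $X$ is the restriction of $f$ to arcs. Complements of arcs are arcs, so the table records the maximum and the minimum of every $S^{kl}$. It defines the polytope
$$\operatorname{env}X=\Big\{\mathbf x\in H:\sum_{i\in I}x_i\le f(I)\text{ for all arcs }I\Big\},$$
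called the alcoved envelope in [LP]. A polytope of this form is a *polypositroid* if each of its edges is parallel to some $\mathbf e_i-\mathbf e_j$.

For $0\le i,j\le n$ put $D(i,j)=\max_{\mathbf x\in X}(\hat x(j)-\hat x(i))$. Define the *corners* $\mathbf v_j\in H$ by
$$\hat v_j(i)=D(0,j)-D(i,j).$$
Then $\mathbf v_0=\mathbf v_n$, and for $1\le k\le l\le n$,
$$\max_XS^{kl}=S^{kl}(\mathbf v_l),\qquad \min_XS^{kl}=S^{kl}(\mathbf v_{k-1}).\tag{2}$$
So the corners and the table determine each other. The corners need not lie in $X$.

**Proposition 1** The following are equivalent.

i. (Quadrangle inequalities.) Whenever disjoint arcs $I,J,L$ follow each other without gaps,
$$f(I\cup J)+f(J\cup L)\ge f(J)+f(I\cup J\cup L).$$

ii. These inequalities hold for $I=\{i\}$, $L=\{j\}$, $J=\{i+1,\ldots,j-1\}$ (read cyclically), for all $i\ne j$.

iii. (Necklace condition.) For $j=1,\ldots,n$, all entries of $\mathbf v_{j-1}-\mathbf v_j$ other than the $j$-th are nonnegative.

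iv. $\operatorname{env}X$ is a polypositroid.

Proof. Condition ii is part of i. Conversely, the sum of the inequalities ii over $i\in I$, $j\in L$ telescopes to i.

The $i$-th entry of $\mathbf v_{j-1}-\mathbf v_j$ is
$$D(i-1,j-1)+D(i,j)-D(i,j-1)-D(i-1,j).$$
For $i<j$ these four values of $D$ are the four values of $f$ in ii. For $i>j$ each is smaller by $a$ than the corresponding value of $f$. Hence ii $\Leftrightarrow$ iii.

Finally, [LP, theorem 4.9] states that a polytope defined by tight bounds on arcs is a polypositroid iff these bounds satisfy i whenever $I,J,L$ and the complement of their union are nonempty. The other cases of i hold for every $X$, since a maximum of a sum is at most the sum of the maxima. ∎

Condition iii is the mirror image of the Coxeter necklace condition of [LP, definition 6.1].

## 2. Level Sets of Schur Convex Functions

Let $\mathbf p,\mathbf q\in\mathcal D$, and let $\mathbf m,\mathbf M$ be $n$-tuples with entries in $[-\infty,+\infty]$. Put
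$$P=\{\mathbf x\in\mathcal D: m_i\le x_i\le M_i\text{ for all }i,\ \ \mathbf p\preceq\mathbf x\preceq\mathbf q\}.$$
Fix a continuous Schur convex $F:P\to\,]-\infty,+\infty]$ and a real $b$ such that
$$X=\{\mathbf x\in P:F(\mathbf x)=b\}\ne\emptyset.\tag{3}$$
Every bounded subset of $\mathcal D$ lies between $\frac an\mathbf 1_n$ and some $\mathbf q$. Hence (3) includes the spaces of [KMPV], and all compact level sets on $\mathcal D$.

Replacing $m_i$ by $\max_{k\ge i}m_k$ and $M_i$ by $\min_{k\le i}M_k$, we assume that $\mathbf m$ and $\mathbf M$ are decreasing. Let $\mathcal C$ be the set of concave functions $\varphi:\{0,\ldots,n\}\to\mathbb R$ with
$$m_i\le\varphi(i)-\varphi(i-1)\le M_i\qquad(1\le i\le n).\tag{4}$$
This set is closed under pointwise minima and under addition of constants. The points of $P$ correspond to the $\varphi\in\mathcal C$ with $\hat p\le\varphi\le\hat q$.

**Lemma 2** $P$ has a greatest element.

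Proof. Consider all functions, concave or not, that satisfy (4) and lie between $\hat p$ and $\hat q$. They form a nonempty compact set closed under pointwise maxima, so there is a greatest one, $\hat x$. Suppose $x_i<x_{i+1}$ for some $i$. Then $x_i<M_{i+1}\le M_i$, $\ x_{i+1}>m_i\ge m_{i+1}$, and
$$\hat x(i)<\tfrac12(\hat x(i-1)+\hat x(i+1))\le\hat q(i).$$
So $\hat x(i)$ could be increased, a contradiction. Hence $\mathbf x\in P$. ∎

From now on $\mathbf q$ denotes this greatest element; the replacement does not change $P$. For $0\le j\le n$ put
$$h_j=\max_{\mathbf x\in X}\hat x(j),\qquad Y_j=\{\mathbf x\in X:\hat x(j)=h_j\}.$$
Thus $Y_j=\operatorname{maximizer}(S^{1j}|X)$ and $Y_0=Y_n=X$.

Call $\varphi\in\mathcal C$ a *roof* if $\varphi\ge\hat p$ and the point $\mathbf u\in P$ with $\hat u=\min(\varphi,\hat q)$ satisfies $F(\mathbf u)\ge b$. By Schur convexity, every $\varphi\in\mathcal C$ that lies above some $\hat x$ with $\mathbf x\in X$ is a roof.

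**Lemma 3** If $\varphi$ is a roof and $\varphi(j)\ge h_j$, then $\varphi\ge\hat y$ for some $\mathbf y\in Y_j$.

Proof. Take $\mathbf z\in Y_j$ and define $\mathbf u,\mathbf w\in P$ by $\hat u=\min(\varphi,\hat q)$ and $\hat w=\min(\varphi,\hat z)$. Since $\mathbf w\preceq\mathbf z$, we have $F(\mathbf w)\le b\le F(\mathbf u)$. So the segment $[\mathbf w,\mathbf u]\subseteq P$ contains a point $\mathbf y\in X$. Both $\hat u$ and $\hat w$ lie below $\varphi$ and are at least $h_j$ at $j$. The same then holds for $\hat y$. ∎

Next we need a substitute for straight lines that respects (4). For real $s$ let $c_k(s)=\max(m_k,\min(s,M_k))$. A *ruler of slope $s$* is a function $\ell$ with $\ell(k)-\ell(k-1)=c_k(s)$ for $1\le k\le n$.

**Lemma 4** a. Rulers belong to $\mathcal C$, and the difference of two rulers is monotone.

b. For $\mathbf x\in P$ and $1\le k\le n$ there is a ruler $\ell\ge\hat x$ that agrees with $\hat x$ at $k-1$ and at $k$. We call it the *tangent of $\mathbf x$ at $k$*.

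Proof. a. The number $c_k(s)$ decreases in $k$ and increases in $s$.

b. Take the slope $x_k$ and $\ell(k)=\hat x(k)$. Since $c_r(x_r)=x_r$, we have $c_r(x_k)\le x_r$ for $r\le k$ and $c_r(x_k)\ge x_r$ for $r\ge k$. ∎

**Theorem 5** Let $X$ be as in (3).

a. The corner $\mathbf v_j$ is the infimum of $Y_j$ in $(\mathcal D,\preceq)$.

b. The table of $X$ satisfies the quadrangle inequalities. Hence $\operatorname{env}X$ is a polypositroid.

c. For $t\le\hat q(j)$ the set $\{\mathbf x\in P:\hat x(j)\ge t\}$ has a least element $\mathbf u_j(t)$, and
$$h_j=\max\{t\le\hat q(j):F(\mathbf u_j(t))\le b\},$$
$$\hat v_j(i)=\min\{\ell(i):\ell\text{ is a ruler and a roof},\ \ell(j)\ge h_j\}.$$

Proof. a. Let $\mathbf x\in X$. Lemma 3, applied to the roof $\hat x+h_j-\hat x(j)$, gives $\mathbf y\in Y_j$ with $\hat y(j)-\hat y(i)\ge\hat x(j)-\hat x(i)$ for all $i$. Therefore
$$D(i,j)=h_j-\min_{\mathbf y\in Y_j}\hat y(i).$$
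Since $D(0,j)=h_j$, this says $\hat v_j(i)=\min_{\mathbf y\in Y_j}\hat y(i)$, which is (a). Combining it with lemma 3, we obtain
$$\varphi\text{ is a roof and }\varphi(j)\ge h_j\quad\Longrightarrow\quad\varphi\ge\hat v_j.\tag{5}$$

b. We verify the necklace condition for the $i$-th entry of $\mathbf v_{j-1}-\mathbf v_j$. The map $\mathbf x\mapsto\mathbf x^*=(-x_n,\ldots,-x_1)$ preserves majorization. It takes $X$ to a set of the same kind, whose $j$-th corner is $(\mathbf v_{n-j})^*$. It turns the assertion for $(i,j)$ into the assertion for $(n+1-i,n+1-j)$. So we may assume $i<j$.

By (a), choose $\mathbf x\in Y_{j-1}$ with $\hat x(i)=\hat v_{j-1}(i)$, and $\mathbf y\in Y_j$ with $\hat y(i-1)=\hat v_j(i-1)$. Let $\ell$ and $\ell'$ be the tangents at $i$ of $\mathbf x$ and $\mathbf y$. Both are roofs, and
$$\ell\ge\hat v_{j-1},\qquad \ell'\ge\hat v_j,\qquad \ell(j-1)\ge h_{j-1}.$$
The assertion to be proved reads
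$$\hat v_{j-1}(i-1)+\hat v_j(i)\le\ell'(i-1)+\ell(i).\tag{6}$$

Claim. $\hat v_j(i)\le\ell(i)$.

$\triangleright$ If $\ell(j)\ge h_j$, use (5). Otherwise let $\ell''$ be the tangent at $j$ of some $\mathbf z\in Y_j$. Then
$$\ell''(j-1)=\hat z(j-1)\le h_{j-1}\le\ell(j-1),\qquad \ell''(j)=h_j>\ell(j).$$
So the monotone function $\ell''-\ell$ is increasing. As $i\le j-1$, we get $\hat v_j(i)\le\ell''(i)\le\ell(i)$. $\triangleleft$

Put $t=h_{j-1}-\ell'(j-1)$. By lemma 4a there are three cases.

Case: $t\le0$. Then (5) gives $\hat v_{j-1}(i-1)\le\ell'(i-1)$. Adding the claim yields (6).

Case: $t>0$ and $\ell-\ell'$ is increasing. The left side of (6) is at most $\ell(i-1)+\ell'(i)$, and this is at most $\ell'(i-1)+\ell(i)$.

Case: $t>0$ and $\ell-\ell'$ is decreasing. Then $\ell(i)-\ell'(i)\ge\ell(j-1)-\ell'(j-1)\ge t$, whence $\hat v_j(i)\le\ell(i)-t$. The roof $\ell'+t$ has the value $h_{j-1}$ at $j-1$, so (5) gives $\hat v_{j-1}(i-1)\le\ell'(i-1)+t$. Adding the two estimates yields (6).

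c. The set in question contains $\mathbf q$, is compact, and is closed under infima of pairs. So it has a least element (a standard argument, cf. [CV]). Note that $F(\mathbf q)\ge b$. If $F(\mathbf u_j(t))\le b$, the segment $[\mathbf u_j(t),\mathbf q]$ therefore meets $X$, and $t\le h_j$. On the other hand $\mathbf u_j(h_j)$ is majorized by the points of $Y_j$, so $F(\mathbf u_j(h_j))\le b$.

In the second formula, '$\le$' is (5). Equality is attained by the tangent at $\max(i,1)$ of a point of $Y_j$ that minimizes $\hat y(i)$. ∎

By (2) and part (c), each entry of the table is obtained from a problem in one real unknown followed by a problem in two, namely the slope and height of a ruler.

## 3. The Tables that Occur

We now consider level sets on all of $\mathcal D$. For $1\le j\le n-1$ and $t\ge ja/n$, the *tent*
$$T_j(t)=\Big(\frac tj\mathbf 1_j,\ \frac{a-t}{n-j}\mathbf 1_{n-j}\Big)$$
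is, by concavity, the least $\mathbf x\in\mathcal D$ with $\hat x(j)\ge t$. Tents are the optimizers familiar from [WS] and [KMPV]. Part (a) below says that, beyond the shape of the corners, the quadrangle inequalities are the only restriction on the table.

**Theorem 6** Let $\mathbf v_1,\ldots,\mathbf v_n\in\mathcal D$, $\mathbf v_0=\mathbf v_n$, and $h_j=\hat v_j(j)$.

a. These points are the corners of a nonempty compact level set of a continuous Schur convex function on $\mathcal D$ iff $\mathbf v_j=T_j(h_j)$ for $1\le j\le n-1$ and the necklace condition holds.

b. They are the corners of a space $X(-\infty,+\infty,a,b;n;g)$, with $g:\mathbb R\to\mathbb R$ differentiable and strictly convex and $b>ng(a/n)$, iff $\mathbf v_j=T_j(h_j)$ for $1\le j\le n-1$, $\ \hat v_n=\min(\hat v_1,\hat v_{n-1})$, and the sequence $h_0,\ldots,h_n$ is strictly concave.

Proof. a. Let $X=\{F=b\}$ have these corners. The necklace condition is theorem 5b. We have $F(T_j(h_j))\le b$. For large $t$ the tent $T_j(t)$ majorizes a point of $X$, so $F(T_j(t))\ge b$. Thus $T_j(t)\in X$ for some $t\ge h_j$, and necessarily $t=h_j$. Hence $T_j(h_j)$ is the least element of $Y_j$, and it equals $\mathbf v_j$.

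Conversely, assume the conditions. By the necklace condition, $j\mapsto\hat v_j(i)$ increases on $\{0,\ldots,i\}$ and decreases on $\{i,\ldots,n\}$. So $\hat v_n(i)\le\hat v_j(i)\le h_i$ for all $i,j$. The function
$$F(\mathbf x)=\sum_{i=1}^{n-1}\Big((\hat x(i)-h_i)_+-(\hat v_n(i)-\hat x(i))_+\Big)$$
is continuous and Schur convex. If $\hat x(i)>h_i$ for some $i$, then $\mathbf x\succeq\mathbf v_i\succeq\mathbf v_n$, and so $F(\mathbf x)>0$. It follows that
$$\{F=0\}=\{\mathbf x\in\mathcal D:\hat v_n(i)\le\hat x(i)\le h_i\text{ for all }i\}.$$
In this compact set, $\mathbf v_j$ is the least maximizer of $S^{1j}$. Now apply theorem 5a.

b. For necessity, the first condition is in (a), whose proof also shows $S_g(\mathbf v_j)=b$ for $1\le j\le n-1$. The second condition follows from [KMPV, theorem 9f], according to which every $S^{1l}$ is minimized at $\mathbf v_1$ or at $\mathbf v_{n-1}$.

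For the third we make the doubling argument of [KMPV, corollary 10] strict. Put $\mathbf w_j=\mathbf v_j$ for $1\le j\le n-1$ and $\mathbf w_0=\mathbf w_n=\frac an\mathbf 1_n$. Fix $1\le j\le n-1$ and let $t=(h_{j-1}+h_{j+1})/2$. Apply Jensen's inequality to the first $j-1$ entries of $\mathbf w_{j-1}$ together with the first $j+1$ entries of $\mathbf w_{j+1}$, and again to the remaining entries. This gives
$$2S_g(T_j(t))\le S_g(\mathbf w_{j-1})+S_g(\mathbf w_{j+1})\le2b.$$
For $j\in\{1,n-1\}$ the second inequality is strict. For the other $j$ the first is strict: equality would make the nonconstant tents $\mathbf w_{j-1}$ and $\mathbf w_{j+1}$ take the same two values, and then their sums would differ. Since $S_g(T_j(\cdot))$ is strictly increasing, $t<h_j$.

For sufficiency, translate so that $a=0$. Put $\xi_j=h_j/j$ for $1\le j\le n$ and $\eta_j=-h_j/(n-j)$ for $0\le j\le n-1$. Prescribe
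$$g(\xi_j)=\frac1j,\qquad g(\eta_j)=\frac1{n-j}.$$
The prescriptions agree at $\xi_n=\eta_0=0$. The numbers $\beta_j=(j+1)h_j-jh_{j+1}$ satisfy
$$\beta_0=0,\qquad \beta_j-\beta_{j-1}=j(2h_j-h_{j-1}-h_{j+1})>0.$$
Hence $\xi_j-\xi_{j+1}=\beta_j/(j(j+1))>0$, and the prescribed chord over $[\xi_{j+1},\xi_j]$ has slope $1/\beta_j$. So to the right of $0$ the slopes are positive and strictly increasing from left to right. By symmetry, to the left of $0$ they are negative and strictly increasing.

Such data have a differentiable strictly convex interpolant $g$ on $\mathbb R$: assign to each node a derivative strictly between the adjacent slopes and join by strictly convex arcs. Now $S_g(\mathbf v_j)=2>1=ng(0)$ for $1\le j\le n-1$. For each $j$ only one tent $T_j(t)$ has $S_g=2$. By the necessity part, $X(-\infty,+\infty,0,2;n;g)$ has the given corners. ∎

The last construction is modelled on the passage between a Young function and the fundamental function of its Orlicz space; see [BS].

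## 4. Convex Constraints without Symmetry

For a constraint $\sum_ig_i(x_i)\le b$ with different $g_i$, majorization is no longer available. Here the order constraints $x_i\ge x_{i+1}$ are treated as couplings between neighbours, and a sign property of minors takes the place of lemma 3.

The next lemma is of a classical type. Positivity of odd order minors on a circle goes back to [KM], and expansions of minors along paths are found in [MODW]. We include the short proof.

**Lemma 7** Let $B$ be a positive definite $n\times n$ matrix whose off-diagonal entries are nonpositive and vanish except for cyclically neighbouring indices. Then all $3\times3$ minors of $B^{-1}$ are nonnegative.

Proof. For $r_1<r_2<r_3$ and $t_1<t_2<t_3$, let $R$ and $T$ be the matrices with columns $\mathbf e_{r_\nu}$ and $\mathbf e_{t_\nu}$. Then
$$\det B\cdot\det(R^\top B^{-1}T)=\det\begin{bmatrix}B&-T\\R^\top&0\end{bmatrix}.$$
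Expand the right side over permutations. A permutation with a nonzero term sends $n+\nu$ to $r_\nu$. It then follows a path in the $n$-cycle, possibly of length $0$, to some $t_{\pi(\nu)}$, which it sends to $n+\pi(\nu)$. The three paths are disjoint.

Fix these paths, and let them have $N$ vertices in all. The permutation of the $N+3$ indices involved has as many cycles as $\pi$, so its sign is $(-1)^N\operatorname{sgn}\pi$. Its entries are three $1$'s, three $-1$'s, and $N-3$ entries $B_{uv}$ along the paths. The terms belonging to these paths therefore add up to
$$\operatorname{sgn}\pi\cdot\prod(-B_{uv})\cdot\det B',$$
where $B'$ is the principal submatrix on the unused indices. Here $\det B'>0$, an empty determinant being $1$. Three disjoint paths in a cycle preserve cyclic order, so $\pi$ is even. ∎

**Theorem 8** Let $G$ be a finite sum of terms $\phi(\alpha x_i-\beta x_{i+1})$, where $x_{n+1}=x_1$, $\alpha,\beta\ge0$, and $\phi:\mathbb R\to\,]-\infty,+\infty]$ is convex and lower semicontinuous. The data $\phi,\alpha,\beta,i$ may differ from term to term. If $K=\{\mathbf x\in H:G(\mathbf x)\le b\}$ is nonempty and bounded, then $\operatorname{env}K$ is a polypositroid.

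Terms with $\beta=0$ give arbitrary convex $g_i(x_i)$. Terms with the values $0$ and $+\infty$ give constraints such as $x_i\ge x_{i+1}$ or $x_1\le\kappa x_n$ with $\kappa>0$.

Proof. Assume first that the $\phi$ are smooth, that $G$ has everywhere positive definite Hessian, and that $G<b$ somewhere on $H$. Let $\gamma(\mathbf c)=\max_{\mathbf x\in K}\mathbf c^\top\mathbf x$. For nonconstant $\mathbf c$ the maximizer $\mathbf x(\mathbf c)$ is unique, and it is characterized by
$$\nabla G(\mathbf x)=\mu\mathbf 1_n+\tau\mathbf c,\qquad\mathbf x\in H,\qquad G(\mathbf x)=b,\qquad\tau>0.\tag{7}$$
Let $B$ be the Hessian at $\mathbf x(\mathbf c)$. It satisfies the hypotheses of lemma 7. Form the matrices $W=[\mathbf 1_n,\mathbf c]$ and $W_i=[\mathbf 1_n,\mathbf c,\mathbf e_i]$.

Claim 1. At nonconstant $\mathbf c$ the function $\gamma$ is smooth, and
$$\frac{\partial^2\gamma}{\partial c_i\partial c_j}=\tau\,\frac{\det(W_i^\top B^{-1}W_j)}{\det(W^\top B^{-1}W)}.$$

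$\triangleright$ The homogeneous linearization of (7) is $B\dot{\mathbf x}=W\theta$, $\ W^\top\dot{\mathbf x}=0$, with $\theta=(\dot\mu,\dot\tau)^\top$. It forces $\dot{\mathbf x}^\top B\dot{\mathbf x}=0$, so it has only the zero solution. By the implicit function theorem, $\mathbf x(\mathbf c)$ is smooth.

Differentiating (7) with respect to $c_j$ gives $B\dot{\mathbf x}=\tau\mathbf e_j+W\theta$ and $W^\top\dot{\mathbf x}=0$. In particular $\mathbf c^\top\dot{\mathbf x}=0$, so $\nabla\gamma=\mathbf x(\mathbf c)$. Eliminating $\theta$,
$$\dot x_i=\tau\,\mathbf e_i^\top\big(B^{-1}-B^{-1}W(W^\top B^{-1}W)^{-1}W^\top B^{-1}\big)\mathbf e_j.$$
The Schur complement formula turns this into the stated quotient. $\triangleleft$

Fix $i\ne j$. Let $\mathbf c$ have entries $c_i,c_j\in\,]0,1[$, be $1$ on the arc $J=\{i+1,\ldots,j-1\}$, and be $0$ elsewhere. As $n\ge3$, it is nonconstant.

Claim 2. For such $\mathbf c$, $\ \partial^2\gamma/\partial c_i\partial c_j\le0$.

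$\triangleright$ A nonzero $3\times3$ minor of $W_i$ uses row $i$ and two other rows $r,t$. Name them so that $r$ precedes $t$ in the cyclic list $i+1,\ldots,i-1$. Cyclic permutations of three rows are even, so the minor equals $c_t-c_r$. Along this list $\mathbf c$ reads $1,\ldots,1,c_j,0,\ldots,0$. Hence all these minors are $\le0$.

Along $j+1,\ldots,j-1$ the tuple $\mathbf c$ reads $0,\ldots,0,c_i,1,\ldots,1$. Hence the $3\times3$ minors of $W_j$ are $\ge0$. Lemma 7 and the Cauchy–Binet formula give $\det(W_i^\top B^{-1}W_j)\le0$. The denominator in claim 1 is positive. $\triangleleft$

Integrate over $(c_i,c_j)\in[\varepsilon,1-\varepsilon]^2$ and let $\varepsilon\to0$. Since $\gamma$ is continuous, we obtain condition ii of proposition 1.

It remains to remove the extra assumptions. Suppose that all $\phi$ are finite and that $G<b$ somewhere on $H$. Convolve each $\phi$ with an even smooth probability density supported in $[-\varepsilon,\varepsilon]$, and add $\varepsilon\sum x_i^2$ to the sum. The resulting functions satisfy $G_\varepsilon\ge G$ and $G_\varepsilon\to G$ pointwise. So the corresponding sets $K_\varepsilon$ lie in $K$, and any given point of $H$ with $G<b$ satisfies $G_\varepsilon<b$ for small $\varepsilon$. Such points are dense in $K$. The tables of the $K_\varepsilon$ therefore converge to that of $K$, and the inequalities pass to the limit.

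In general, replace each $\phi$ by $\phi_N(s)=\inf_t(\phi(t)+N(s-t)^2)$ and $b$ by $b+1/N$. The $\phi_N$ are finite and convex and increase to $\phi$. The resulting closed convex sets $K_N$ decrease to $K$. By compactness they eventually miss a large sphere enclosing $K$, and by convexity they then lie inside it. The previous case applies to these $K_N$, and their tables converge to that of $K$. ∎

No other linear coupling of two entries can be admitted in theorem 8.

**Proposition 9** Let $n\ge5$, $a=0$, $r\ne t$ and $\kappa\ne0$. Unless $r,t$ are cyclic neighbours and $\kappa>0$, there is a triangle, defined in $H$ by $x_t=\kappa x_r$ and one inequality $\sum g_i(x_i)\le1$ with convex lower semicontinuous $g_i$, whose envelope is not a polypositroid.

Proof. The indices $r,t$ separate the others into two arcs. If $\kappa<0$, choose two indices from the same arc. If $\kappa>0$, choose one from each. Force the remaining $n-4$ entries to be $0$ by means of the $g_i$.

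The quadrangle inequalities would pass to the four entries that are left, and they are invariant under rotating and reflecting the cycle. So we may take $n=4$, with $x_2=\kappa x_1$ in the first case and $x_3=\kappa x_1$ in the second. In the second case we may also assume $\kappa\le1$, by exchanging $r$ and $t$.

Impose $x_1\ge0$, $x_4\ge0$, $x_1+x_4\le1$. Then $f(\{4\})=f(\{4,1\})=1$, so the quadrangle inequalities require $f(\{3,4\})\ge f(\{3,4,1\})$. In the first case the vertices are $\mathbf 0$, $(1,\kappa,-1-\kappa,0)$, $(0,0,-1,1)$, and this reads $(-1-\kappa)_+\ge-\kappa$. In the second they are $\mathbf 0$, $(1,-1-\kappa,\kappa,0)$, $(0,-1,0,1)$, and it reads $1\ge1+\kappa$. Both are false. ∎

## 5. Applications to Eigenvalue Bounds

In this section $g:\mathbb R\to\mathbb R$ is strictly convex, so that $S_g$ has bounded sublevel sets on every hyperplane of constant sum. Matrices are Hermitian of order $n$, with eigenvalues $\lambda_1\ge\ldots\ge\lambda_n$.

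**Corollary 10** Consider a nonempty class of matrices $A$ of trace $a$, defined in one of the following ways.

a. $\operatorname{trace}g(A)=b$. In addition, either the diagonal or one principal submatrix may be prescribed.

b. $\operatorname{trace}g(A-A_0)\le b$ for a given $A_0$. In addition, the gaps $\lambda_i-\lambda_{i+1}$ and the spread $\lambda_1-\lambda_n$ may be confined to closed intervals.

In both cases each eigenvalue may also be confined to a closed interval. Then the best possible bounds for the sums $\lambda_k+\ldots+\lambda_l$ on the class cut out a polypositroid.

Proof. a. The spectra compatible with a decreasingly ordered diagonal $\mathbf d$ are exactly the $\mathbf x\succeq\mathbf d$, by the Schur–Horn theorem [MO, chapter 9]. Those compatible with a principal submatrix having eigenvalues $\mu_1\ge\ldots\ge\mu_r$ are exactly those with $x_i\ge\mu_i\ge x_{i+n-r}$, by [FP]. Either way theorem 5 applies.

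b. Lidskii's theorem [MO, chapter 9] gives $\sum_ig(\lambda_i(A)-\lambda_i(A_0))\le\operatorname{trace}g(A-A_0)$. Equality holds if both matrices are decreasingly diagonal in one orthonormal basis. So the first constraint admits exactly the spectra $\mathbf x\in\mathcal D$ with $\sum_ig(x_i-\lambda_i(A_0))\le b$, and theorem 8 applies. ∎

For a known diagonal $\mathbf d\in\mathcal D$ the corners can be written down. Given $1\le j\le n-1$ and $t\ge0$, define $\xi\ge d_j$ and $\eta\le d_{j+1}$ by
$$\sum_{i\le j}(\xi-d_i)_+=t=\sum_{i>j}(d_i-\eta)_+,$$
and put
$$\mathbf z_j(t)=\big(\max(d_1,\xi),\ldots,\max(d_j,\xi),\ \min(d_{j+1},\eta),\ldots,\min(d_n,\eta)\big).$$
For $j=1$ this is the shape found in [GJSW], as reported in [KMPV, 5e].

**Corollary 11** Let $b\ge S_g(\mathbf d)$. For matrices with diagonal $\mathbf d$ and $\operatorname{trace}g(A)=b$, the best possible bounds are given by (2) with the following corners, where $1\le j\le n-1$.

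a. $\mathbf v_j=\mathbf z_j(t)$ for the unique $t\ge0$ with $S_g(\mathbf z_j(t))=b$.

b. $\hat v_n(j)=\hat d(j)+t$ for the least $t\ge0$ such that $S_g(\mathbf w)\ge b$ for one of the two points $\mathbf w=(w_1,s\mathbf 1_{n-2},w_n)\in H$ with $\hat w(j)=\hat d(j)+t$ and $s\in\{\xi,\eta\}$.

Proof. Here $X=\{\mathbf x\succeq\mathbf d:S_g(\mathbf x)=b\}$.

a. The partial sums of $\mathbf z_j(t)$ agree with $\hat d$ on an initial and a final stretch, and are linear from each of these to $j$. So $\mathbf z_j(t)$ is the least $\mathbf x\succeq\mathbf d$ with $\hat x(j)\ge\hat d(j)+t$. Since $S_g$ is strictly Schur convex, $S_g(\mathbf z_j(t))$ increases strictly and continuously from $S_g(\mathbf d)$ to $+\infty$. For the same reason $Y_j=\{\mathbf z_j(t)\}$ at the stated $t$.

b. The straight lines through $(j,\hat d(j)+t)$ that lie above $\hat d$ are those of slope $s\in[\eta,\xi]$. The greatest point of $\mathcal D$ whose partial sums lie below such a line is the point $\mathbf w$ formed with this $s$.

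Some $\mathbf x\in X$ has $\hat x(j)\le\hat d(j)+t$ iff $S_g(\mathbf w)\ge b$ for some $s\in[\eta,\xi]$. For 'only if', raise a supporting line of $\hat x$ at $j$. For 'if', intersect $[\mathbf d,\mathbf w]$ with $X$. Finally $S_g(\mathbf w)$ is convex in $s$, so only the two endpoints matter. ∎

Problem 1. Find the corners for $n=4$, $\operatorname{trace}A=22$, $\operatorname{trace}A^2=154$, the first example of [KMPV].

Solution: By theorem 6b, to two decimals,
$$\begin{bmatrix}\mathbf v_1\\\mathbf v_2\\\mathbf v_3\\\mathbf v_4\end{bmatrix}=\begin{bmatrix}\mathbf{10.47}&3.84&3.84&3.84\\8.37&\mathbf{8.37}&2.63&2.63\\7.16&7.16&\mathbf{7.16}&0.53\\7.16&7.16&3.84&\mathbf{3.84}\end{bmatrix}.$$
The necklace condition says that each column decreases when read cyclically downwards from the diagonal. The last row is not a spectrum of the class. It is the lattice infimum $\delta(X)$ of [KMPV, section 3], and it closes the necklace.

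Problem 2. Bound the eigenvalues of a matrix with diagonal $(3,1,-1,-3)$ and $\operatorname{trace}A^2=26$.

Solution: In corollary 11a we find $t=1$ for each $j$, so
$$\mathbf v_1=(4,0,-1,-3),\quad\mathbf v_2=(3,2,-2,-3),\quad\mathbf v_3=(3,1,0,-4).$$
The infimum of these is already $\mathbf d$, so $\mathbf v_4=\mathbf d$. Among the best possible bounds are
$$3\le\lambda_1\le4,\qquad0\le\lambda_2\le2,\qquad-1\le\lambda_2+\lambda_3\le1.$$
The two traces alone give, to two decimals, only $1.47\le\lambda_1\le4.42$ and $-1.47\le\lambda_2\le2.55$.

## 6. Notes and Concluding Remarks

a. Theorem 5 does not extend to two Schur convex equations. For $n=4$, the conditions $\operatorname{trace}A=0$, $\operatorname{trace}A^2=4$, $\operatorname{trace}A^3=0$ give the spectra $(r,s,-s,-r)$ with $r\ge s\ge0$ and $r^2+s^2=2$. Inequality (1) would say $2+0\ge1+\sqrt2$. Adding twice the identity to $A$ moves the example into the region where $x^2$ and $x^3$ are both convex.

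b. In theorem 8 the inequality cannot be replaced by an equation. Take $a=0$, bound $|x_1|,\ldots,|x_4|$ by $1,2,4,3$, and require $\sum x_i^2=30$. Only $\pm(1,-2,4,-3)$ remain, and (1) would say $1+2\ge2+3$. So theorem 8 does not yield theorem 5, even for $F=S_g$.

c. Consecutive indices are essential. The set $\{\mathbf x\in\mathcal D:\sum x_i^2\le1\}$ with $n=6$, $a=0$ falls under theorem 8, and under theorem 5 with $F=(\sum x_i^2-1)_+$. For $I=\{2,4,6\}$ and $J=\{2,5,6\}$ we have $f(I)=f(J)=0$ and $f(I\cup J)\ge0$. A multiple of $(2,2,-1,-1,-1,-1)$ shows $f(I\cap J)>0$. Thus $f$ is not submodular on all index sets.

d. Edmonds' greedy algorithm [E] applies to every polypositroid. In particular, under theorems 5 and 8, for any nested family of arcs there is a point of $\operatorname{env}X$ at which all their upper bounds are attained at once. So no reasoning from the linear inequalities of the table can improve on simply adding nested bounds. For example, the best bound they imply for $\lambda_1+2\lambda_2+\lambda_3$ is the right side of (1).

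e. Theorem 6 concerns spaces without added bounds. We do not know which polypositroids arise from the general sets (3), or from the sets of theorem 8.
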